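\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{re}[teo]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\torus}{\mathbb{T}^d}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{\bf Gaussian Fluctuations for a Balls into Bins Model on the Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

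\begin{document}
\maketitle

\begin{abstract}
Place a bin at each site of the $d$-dimensional discrete torus.
At every time step all the non-empty bins simultaneously pass one ball to a random neighbor.
This Repeated Balls-into-Bins process is not reversible and no formula is known for its invariant measure.
We prove that, in every dimension and at every density $r>0$, the stationary density fluctuations converge to an Ornstein--Uhlenbeck process.
At a fixed time the limit is a white noise, with the constant mode removed, of variance $\phi(r)/\phi'(r)$, where $\phi(r)$ is the limiting probability that a bin is non-empty.
For deterministic initial states which approximate a positive continuous profile in a suitable sense, we prove that the fluctuations around the mean are Gaussian, with the covariance predicted by \emph{fluctuating hydrodynamics}.
Both limits hold for finite dimensional distributions.
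\end{abstract}

\section{Introduction}
\label{sec:intro}

Take $N$ balls and $L=n^d$ bins, one for each site of the discrete torus of side $n$.
In a time step every non-empty bin releases one ball, which lands in a uniformly chosen neighboring bin.
All the bins act at once.

This is the lattice version of the \emph{Repeated Balls-into-Bins} (RBB) process of \cite{BCNPP}.
It describes a closed network of queues with unit service times, or tokens forwarded in synchronous rounds by a grid of processors.
With sequential updating it would be the constant rate zero-range process, which is reversible with respect to the uniform distribution.
With parallel updating reversibility is lost, since in one step a bin can gain several balls but lose only one, and the invariant measure is not explicit.

On the complete graph Cancrini and Posta \cite{CP} proved propagation of chaos on finite time intervals, and asked about the corresponding behavior of the invariant measure.
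The mixing time and the maximum load on that graph are studied in \cite{BCNPP,CP2,LoS}.
On the lattice a bin interacts with the same few neighbors forever, so there is no reason for nearby bins to become independent.
Independence can only be expected on large scales, where it means that the density fluctuations form a white noise.

In this paper we prove that this is what happens, in every dimension and at every positive density.
Let $\phi(r)$ be the stationary probability that a bin is non-empty, in the limit $N/L\to r$.
We show that $\phi$ is continuously differentiable on $(0,+\infty)$.
Under the invariant measure the fluctuations are asymptotically a white noise on mean zero test functions, whose variance obeys the \emph{Einstein relation}
\begin{equation*}
  \chi(r)=\phi(r)/\phi'(r),
\end{equation*}
and they evolve as an Ornstein--Uhlenbeck process (Theorem~\ref{teo:st}).
Suppose instead that the process starts from deterministic, say uniformly bounded, configurations which approximate a positive continuous profile.
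Then the density follows the equation $\partial_tu=\frac1{2d}\Delta\phi(u)$, and the fluctuations around the mean converge to the solution of
\begin{equation}
  \label{eq:spde}
  \partial_tY=\frac1{2d}\Delta\big(\phi'(u)Y\big)+\nabla\cdot\big(\sqrt{\phi(u)/d}\;\dot{\mathcal W}\big),\qquad Y_0=0,
\end{equation}
where $\dot{\mathcal W}$ is a vector valued space-time white noise (Theorem~\ref{teo:mai}).
In both cases we obtain convergence of the finite dimensional distributions and of the covariances.

Fluctuations of conservative particle systems have a long history, for which we refer to \cite{KL,Spo}.
In equilibrium they are derived from the Boltzmann--Gibbs principle of \cite{BR}, whose proofs use the form of the invariant measure.
Out of equilibrium, the one dimensional constant rate zero-range process is treated in \cite{FPV} and the one dimensional Ginzburg--Landau model in \cite{CY}.
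In dimension $d\leq3$ there are results for weakly asymmetric \cite{JM} and for gradient \cite{LaS} exclusion processes.
In all these works the local equilibria are explicit product measures.
To our knowledge no such theorem was available for a conservative particle system with a nonlinear diffusion equation and unknown local equilibria, away from a perturbative regime.

Our proof looks at the effect of one additional ball.
This ball performs a random walk which is delayed by the other balls, and adding balls can only delay it more.
This monotonicity lets us deduce its scaling limit from the law of large numbers for the whole system.
We then bound the variance of an observable by a sum of contributions attached to the single balls.
The bound turns a uniform approximation of the effect of one ball into a linearization on the scale of the central limit theorem.

Several ingredients are adapted from elsewhere.
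Invariant measures are classified by coupling as in \cite{Li}, and the law of large numbers uses the $H^{-1}$ method of \cite{FS}.
Its starting point is a lattice analogue of the covariance identity in the last remark of \cite{CP}.
Second class particles are studied through perturbations of the hydrodynamic equation in \cite{Re}, and random walk representations give Gaussian fluctuations for interfaces in \cite{GOS}.
Concavity of the throughput is classical for exponential networks \cite{SY}.
We also use discrete forms of the duality estimate of \cite{PS}, of the truncation method of \cite{St}, and of the principle that uniform convergence and an $L^1$ bound on Laplacians give strong convergence of gradients \cite{Ev}.

Here is the plan of the paper.
Section~\ref{sec:con} contains the construction, the variance bound and the invariant measures in infinite volume.
Section~\ref{sec:hyd} contains the law of large numbers and the scaling limit of the additional ball.
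The two fluctuation theorems are stated and proved in Section~\ref{sec:flu}.

\section{Construction and basic properties}
\label{sec:con}

We define the process, then we study the additional ball, and finally we construct the function $\phi$.

Throughout, $d\geq1$ is fixed and $N/L$ is bounded.
Constants $c,C>0$ may depend on $d$, on this bound and on fixed macroscopic data, but not on $n$.
An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-O(n^{-p})$ for every $p$.
A function $\psi$ on $\torus:=(\mathbb R/\integer)^d$ is identified with the lattice function $x\mapsto\psi(x/n)$.
Times such as $tn^2$ are rounded down.

\subsection{The Repeated Balls-into-Bins process on the torus}

Let $\Lambda:=(\integer/n\integer)^d$, $n\geq3$.
Let $P$ be the transition matrix of the simple random walk and $R:=\Id-P$.
We write $\la f,g\ra:=\sum_xf_xg_x$, $\bar f:=L^{-1}\sum_xf_x$ and $\cD(f):=\la f,Rf\ra$.
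The Green function
\begin{equation*}
  G(x,y):=\int_0^\infty\big(e^{-sR}(x,y)-L^{-1}\big)\,ds
\end{equation*}
is symmetric and positive semidefinite, $G1=0$ and $GRf=RGf=f-\bar f$.
We recall the standard bounds
\begin{equation}
  \label{eq:G}
  |G(x,y)|\leq Cn,\qquad G(x,y)\geq-Cn^2/L,\qquad P^{n^2}G(x,y)\leq Cn^2/L.
\end{equation}

For each site $y$ and time $t$ let the \emph{arrow} $U_y(t)$ be an independent uniform neighbor of $y$.
Put $w_y:=\ind(\eta_y>0)$ and $e_y:=1-w_y$.
The RBB process is defined by
\begin{equation}
  \label{eq:rbb}
  \eta(t+1):=\eta(t)-w(t)+\sum_yw_y(t)\delta_{U_y(t)}=\eta(t)+Re(t)+B(t),
\end{equation}
where $B(t):=\sum_yw_y(t)(\delta_{U_y(t)}-P(y,\cdot))$.
The same formula defines the process on $\integer^d$.
Different initial states are always coupled by using the same arrows, and this preserves their order.

Let $\cF_t$ be generated by $\eta(0)$ and by the arrows before time $t$.
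Define the martingale $M(t):=\sum_{s<t}B(s)$ and the idle times $I(t):=\sum_{s<t}e(s)$.
Then
\begin{equation}
  \label{eq:pot}
  G\eta(t)=G\eta(0)+I(t)-\bar I(t)+GM(t).
\end{equation}
By Hoeffding's lemma, for any $\cF_t$-measurable $f$,
\begin{equation}
  \label{eq:hoe}
  \EE\big(e^{\la f,B(t)\ra}\,\big|\,\cF_t\big)\leq e^{C\cD(f)}.
\end{equation}
As $\cD(G(x,\cdot))=G(x,x)\leq Cn$, it follows that
\begin{equation}
  \label{eq:GM}
  \max_{s\leq t}\|GM(s)\|_\infty\leq n^{2/3}\sqrt t\qquad\text{w.o.p.}
\end{equation}
Finally $\la\eta,e\ra=0$ and the diagonal entries of $(\Id-P^2)G$ equal $1-2/L$.
So \eqref{eq:rbb} gives
\begin{equation}
  \label{eq:ene}
  \EE\big(\la\eta(t+1),G\eta(t+1)\ra\,\big|\,\cF_t\big)-\la\eta(t),G\eta(t)\ra
  =L-2N\bar e(t)-\la e(t),Pe(t)\ra+O(1).
\end{equation}

The next lemma takes the place of irreducibility.

\begin{lemma}
  \label{le:con}
  Let $V$ be either $\Lambda$ or a box of $\integer^d$ with at least three sites, and let $k\geq2$.
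  There are sites $x,y\in V$, a time $t$ and a prescription of finitely many arrows with the following property.
  No ball enters or leaves $V$ up to time $t$, and every configuration with $j$ balls in $V$, $2\leq j\leq k$, equals $(j-1)\delta_x+\delta_y$ on $V$ at time $t$.
\end{lemma}

\begin{proof}
  Let the outer neighbors of $V$ point away from $V$, and let $x_1,\dots,x_m$ be a Hamiltonian path of $V$.
  First use the arrows $x_i\to x_{i-1}$ for $i\geq2$, and $x_1\to x_2$, long enough to empty $x_m$.
  Then use $x_i\to x_{i+1}$ for $i<m$, and $x_m\to x_{m-1}$.
  From now on $x_m$ never holds more than one ball, and eventually all the balls are in $\{x_{m-1},x_m\}$.
  Then $x_{m-1}$ is non-empty, so from the next step on $x_m$ holds exactly one ball.
\end{proof}

In particular for $N\geq2$ the process on $\Lambda$ has a unique invariant measure $\pi_n^N$, which is translation invariant.

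\subsection{The second class ball}

Let $\xi(t)$ be the process started from $\xi$.
The process started from $\xi+\delta_z$ has the form $\xi(t)+\delta_{X(t)}$.
The \emph{second class ball} $X$ moves only when its bin is empty for $\xi(t)$, and then it follows an arrow which $\xi(\cdot)$ does not use.
So, given the trajectory $\xi(\cdot)$, it is a Markov chain with transition matrices
\begin{equation*}
  Q_t:=\Id-\mathrm{diag}(e(t))R,
\end{equation*}
where $e$ refers to $\xi$.
Equivalently $X(t)=S(J(t))$, where $S$ is a simple random walk from $z$, independent of $\xi(\cdot)$, and the number of moves $J$ satisfies
\begin{equation}
  \label{eq:J}
  J(0)=0,\qquad J(t+1)=J(t)+e_{S(J(t))}(t).
\end{equation}
For a function $\psi$ on $\Lambda$ define
\begin{equation*}
  h_t(\xi,z):=\EE\psi(X(t)),\qquad g_t(\xi,z):=\EE J(t).
\end{equation*}
If $\Psi_t(\xi)$ is the expected total number of moves before time $t$ in the process started from $\xi$, then $g_t(\xi,z)=\Psi_t(\xi+\delta_z)-\Psi_t(\xi)$.

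\begin{lemma}
  \label{le:sc}
  \begin{enumerate}
  \item[(a)] $g_t(\xi,z)$ is non-increasing in $\xi$.
  \item[(b)] $Rg_t(\xi,\cdot)\leq1$ and $|Rh_t(\xi,\cdot)|\leq\|R\psi\|_\infty\big(1-Rg_t(\xi,\cdot)\big)$.
  \item[(c)] For every bounded stopping time $\tau$,
    \begin{equation*}
      \EE\big[G\xi(\tau)(X(\tau))+\bar I(\tau)\big]\leq G\xi(z)+(\bar\xi+1)\EE J(\tau).
    \end{equation*}
  \end{enumerate}
\end{lemma}

\begin{proof}
  For fixed $S$ the solution of the recursion \eqref{eq:J} is non-decreasing in $e$ and in its initial value.
  As $e$ is non-increasing in $\xi$, (a) follows.

  Given $\xi(\cdot)$, the means of $\psi(X(t))$ and of $J(t)$ are $\hat h:=Q_0\cdots Q_{t-1}\psi$ and $\hat g:=\sum_{s<t}Q_0\cdots Q_{s-1}e(s)$.
  The transposed matrices satisfy $RQ_s=Q_s^*R$ and $Q_s^*1=1-Re(s)$.
  Hence
  \begin{equation*}
    R\hat h=Q_0^*\cdots Q_{t-1}^*R\psi,\qquad 1-R\hat g=Q_0^*\cdots Q_{t-1}^*1.
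  \end{equation*}
  These matrices have non-negative entries, which gives (b).

  We have $\EE(G\xi(t+1)|\cF_t)=G\xi(t)+e(t)-\bar e(t)$, and at an empty site $PG\xi=G\xi+\bar\xi$.
  So the conditional mean of the increment of $G\xi(t)(X(t))+\bar I(t)$ is $0$ if the ball stays.
  It is $\bar\xi+Pe(t)(X(t))\leq\bar\xi+1$ if the ball moves.
  This proves (c).
\end{proof}

We now come to the variance bound.
For an adapted sequence $Z$ write
\begin{equation*}
  D_sZ:=\EE(Z(s+1)-Z(s)|\cF_s),\qquad V_sZ:=\Var(Z(s+1)|\cF_s).
\end{equation*}
Since $D_s(Z^2)=V_sZ+2Z(s)D_sZ+(D_sZ)^2$, we have
\begin{equation}
  \label{eq:qv}
  \sum_{s<s_1}\EE V_sZ\leq\EE Z(s_1)^2+2\sum_{s<s_1}\EE|Z(s)||D_sZ|.
\end{equation}
Label the balls $1,\dots,N$, let each bin release its ball with the smallest label, and let $x_i(s)$ be the position of ball $i$.
Fix $t$ and $\psi$, and for $s\leq t$ put
\begin{gather*}
  f_s(\eta):=\EE\big(\la\psi,\eta(t)\ra\,\big|\,\eta(s)=\eta\big),\\
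  Z_i(s):=f_s(\eta(s))-f_s(\eta(s)-\delta_{x_i(s)})=h_{t-s}\big(\eta(s)-\delta_{x_i(s)},x_i(s)\big).
\end{gather*}

\begin{lemma}
  \label{le:var}
  \begin{enumerate}
  \item[(a)] $Z_N$ is a martingale and, for every $s_0\leq t$,
    \begin{equation*}
      \sum_{s_0\leq s<t}\sum_i\EE|D_sZ_i|\leq(t-s_0)L\|R\psi\|_\infty.
    \end{equation*}
  \item[(b)] For any deterministic functions $H_s$ on $\Lambda$,
    \begin{equation*}
      V_s\big[f_\cdot(\eta(\cdot))-\la H_\cdot,\eta(\cdot)\ra\big]\leq\sum_iV_s\big[Z_i-H_\cdot(x_i(\cdot))\big].
    \end{equation*}
  \item[(c)] Let $\eta(0)$ be deterministic, $\psi$ smooth on $\torus$ and $t\leq Cn^2$.
    Then $\Var\la\psi,\eta(t)\ra\leq CL$ and $\Var\bar I(t)\leq4t^2/L$.
    Furthermore $|\la\psi,\eta(t)-\EE\eta(t)\ra|\leq L^{2/3}$ w.o.p.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Define $Z_i'$ as $Z_i$, with $g$ in place of $h$.
  Condition on $\cF_s$ and put $y:=x_i(s)$, $U:=U_y(s)$.
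  If ball $i$ does not move, or if it is alone in its bin, it behaves in this step as a second class ball.
  Then $D_sZ_i=0$ and $D_sZ_i'=-\ind(i\text{ moves})$.
  This is always the case for $i=N$.

  Otherwise ball $i$ moves and leaves another ball at $y$.
  The configuration $\xi:=\eta(s+1)-\delta_U-\delta_y$ is independent of $U$, and $\eta(s)-\delta_y$ evolves into $\xi+\delta_U$.
  Therefore
  \begin{equation*}
    D_sZ_i=\EE\big(f_{s+1}(\xi+\delta_U)-f_{s+1}(\xi+\delta_y)\,\big|\,\cF_s\big)
    =-\EE\big(Rh_{t-s-1}(\xi,\cdot)(y)\,\big|\,\cF_s\big).
  \end{equation*}
  The same formula holds for $Z_i'$, with $g$ in place of $h$.
  By Lemma~\ref{le:sc}(b), in all cases
  \begin{equation*}
    |D_sZ_i|\leq\|R\psi\|_\infty\big(D_sZ_i'+\ind(i\text{ moves})\big),
  \end{equation*}
  and the last factor is non-negative.
  Now sum over $i$ and $s$.
  As $Z_i'(t)=0\leq Z_i'(s_0)$ and at most $L$ balls move in a step, we get (a).

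  If ball $i$ moves, the difference between $f_{s+1}(\eta(s+1))-\la H_{s+1},\eta(s+1)\ra$ and $Z_i(s+1)-H_{s+1}(x_i(s+1))$ does not depend on its arrow.
  So these two variables have the same variance given $\cF_s$ and all the other arrows.
  The Efron--Stein inequality gives (b).

  By (a), by (b) with $H=0$, and by \eqref{eq:qv},
  \begin{equation*}
    \Var\la\psi,\eta(t)\ra\leq N\|\psi\|_\infty^2+2tL\|\psi\|_\infty\|R\psi\|_\infty\leq CL.
  \end{equation*}
  The same argument applies to the total number of moves $L(t-\bar I(t))$.
  Here $0\leq Z_i'\leq t$ and $\sum_{s,i}\EE|D_sZ_i'|\leq2tL$, so its variance is at most $4t^2L$.

  Finally reveal the arrows one by one, in chronological order.
  The Doob martingale of $\la\psi,\eta(t)\ra$ has increments bounded by $2\|\psi\|_\infty$.
  At every stage its remaining conditional variance is at most $CL$.
  So after any stopping time it moves by more than $2\sqrt{CL}$ with probability at most $1/4$.
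  Iterating we get exponential tails on the scale $\sqrt L$.
\end{proof}

\subsection{The invariant measures on $\integer^d$}

Let $\cI$ be the set of translation invariant probability measures with finite mean which are invariant for the process on $\integer^d$.
The \emph{density} of an integrable translation invariant field is the almost sure limit of its averages over large boxes.
The density $\rho$ of $\eta$ is conserved by the dynamics.
Conditioning on it we see that each element of $\cI$ is a mixture of elements of $\cI$ with constant density.

\begin{lemma}
  \label{le:id}
  Let $(\alpha,j,B)$ be jointly translation invariant real fields on $\integer^d$.
  Assume that $j$ and $B$ are bounded, and that $\alpha$ is integrable with constant density.
  Assume also that $\alpha-Rj+B$ has the same law as $\alpha$, that $\EE(B|\alpha,j)=0$ and that $\EE B_0B_x=\sigma(\Id-P^2)(0,x)$.
  Then
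  \begin{equation*}
    2\EE(\alpha_0j_0)-\EE(j_0(Rj)_0)-\sigma=2\EE\alpha_0\EE j_0.
  \end{equation*}
\end{lemma}

\begin{proof}
  Put $\alpha':=\alpha-Rj+B$.
  The variables $\alpha_0'\alpha_x'$ and $\alpha_0\alpha_x$ have the same law and an integrable difference.
  By truncation this difference has mean zero.
  With $F(x):=\EE(\alpha_0j_x+\alpha_xj_0)$ and $K(x):=\EE j_0j_x$ this reads
  \begin{equation*}
    R\big(F-RK-\sigma(\Id+P)\delta_0\big)=0.
  \end{equation*}
  A bounded harmonic function on $\integer^d$ is constant.
  Averaging over large boxes, the constant is $2\EE\alpha_0\EE j_0$.
  Now evaluate at $x=0$.
\end{proof}

\begin{teo}
  \label{teo:inv}
  \begin{enumerate}
  \item[(a)] For each $r\geq0$ there is exactly one $\nu_r\in\cI$ with density $r$ almost surely.
  \item[(b)] Put $\epsilon(r):=\nu_r(\eta_0=0)$ and $\phi:=1-\epsilon$.
    Then $\phi$ is strictly increasing and $1$-Lipschitz.
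    It is continuously differentiable on $(0,+\infty)$, where
    \begin{equation*}
      \frac1{2r+1}\leq\epsilon(r)\leq\frac1{2r},\qquad
      \frac{\epsilon(r)}{r+1}\leq\phi'(r)\leq\frac{\epsilon(r)}r.
    \end{equation*}
  \item[(c)] Consider processes on $\Lambda$ with $N/L\to r$.
    Let $T_n\to+\infty$ and assume $\EE\la\eta(t),G\eta(t)\ra=o(LT_n)$ for $t=0$ and $t=T_n$.
    Then the law of the configuration at a uniform time in $[0,T_n)$, seen from a uniform site, converges weakly to $\nu_r$.
    In particular $\pi_n^N$ converges locally to $\nu_r$.
  \end{enumerate}
\end{teo}

\begin{proof}
  \emph{Uniqueness.}
  Take two elements of $\cI$ with constant densities $r\leq r'$.
  A Ces\`aro limit of the coupled process gives a stationary translation invariant coupling $(\eta,\eta')$.
  Put $\alpha:=\eta'-\eta$ and $j:=w'-w$.
  Then
  \begin{equation*}
    |\alpha_x(t+1)|\leq|\alpha_x(t)|-|j_x(t)|+\sum_y|j_y(t)|\ind(U_y(t)=x).
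  \end{equation*}
  The two sides have the same mean, so they are almost surely equal.
  Thus $\sum_{x\in V}|\alpha_x|$ is conserved as long as no ball crosses the boundary of the box $V$.
  Suppose that $\alpha$ takes both signs in $V$, and that $V$ contains at least two balls of each configuration.
  Then Lemma~\ref{le:con} makes this sum decrease with positive probability.
  So $\alpha$ almost surely has constant sign (for $r=0$ this is obvious).
  As its density is $r'-r$, we get $\eta\leq\eta'$, with equality if $r=r'$.

  \emph{Bounds.}
  For the moment $\epsilon$ is defined on the set of densities for which $\nu_r$ exists.
  Lemma~\ref{le:id} applied to $(\eta,w)$, with $\sigma=\phi(r)$, gives
  \begin{equation}
    \label{eq:id1}
    2r\epsilon(r)=1-\nu_r\big(e_0(Pe)_0\big).
  \end{equation}
  This implies the bounds on $\epsilon$.
  Let $r<r'$, and put $\Delta r:=r'-r$ and $\Delta\phi:=\phi(r')-\phi(r)$.
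  In the ordered coupling $\Delta\phi=\EE j_0\leq\Delta r$.
  Lemma~\ref{le:id} applied to $(\alpha,j)$, with $\sigma=\Delta\phi$, gives
  \begin{equation}
    \label{eq:id2}
    2\EE(e_0\alpha_0-j_0)+\EE(j_0(Pj)_0)=2\Delta r\,\Delta\phi.
  \end{equation}
  Note that $e_0\alpha_0\geq j_0$.
  Subtracting the identities \eqref{eq:id1} for $r$ and $r'$ we get
  \begin{equation}
    \label{eq:id3}
    \epsilon(r')\Delta r=r\Delta\phi+\EE(j_0(Pe)_0)-\tfrac12\EE(j_0(Pj)_0).
  \end{equation}
  In particular $\Delta\phi\geq\epsilon(r')\Delta r/(r+1)>0$.

  \emph{Existence and (c).}
  A limit point $\mu$ of the laws in (c) belongs to $\cI$ and has mean at most $r$.
  By \eqref{eq:ene} and \eqref{eq:id1},
  \begin{equation*}
    r\,\mu(\epsilon(\rho))=\mu(\rho\,\epsilon(\rho))\leq\mu(\rho)\,\mu(\epsilon(\rho))\leq r\,\mu(\epsilon(\rho)).
  \end{equation*}
  The first inequality is strict unless $\rho$ is constant, because $\epsilon$ is strictly decreasing.
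  Hence $\rho=r$ almost surely.
  This applies to the stationary process on $\Lambda$, with $T_n$ large enough.
  So $\nu_r$ exists for every $r$.

  \emph{Differentiability.}
  Fix $r_*>0$ and let $r<r'$ both tend to $r_*$.
  Extend the stationary coupling to negative times and define
  \begin{equation*}
    m(t):=\frac{\EE(\alpha(t)\,|\,\eta(s),s\leq t)}{\Delta\phi},\qquad
    p(t):=\frac{\EE(j(t)\,|\,\eta(s),s\leq t)}{\Delta\phi}.
  \end{equation*}
  The process $\eta$ is autonomous and does not use the arrows at the sites where $j=1$.
  Hence $m(t+1)=m(t)-Rp(t)$.
  Apply Lemma~\ref{le:id} to $(m,p)$ with $\sigma=0$, and use $m\geq p\geq0$.
  Together with \eqref{eq:id2} this gives
  \begin{equation*}
    \EE p_0=1,\qquad\EE p_0^2\leq2\EE m_0=\frac{2\Delta r}{\Delta\phi}\leq C,\qquad\EE|e_0m_0-p_0|\leq\Delta r.
  \end{equation*}
  So the laws of $(\eta,m,p)$ are tight, $p_0$ is uniformly integrable, and $p=em$ in any limit.
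  By the ordered coupling, the limit law of $\eta$ is $\nu_{r_*}$.

  Call a law of $(\eta,m)$ \emph{admissible} if it is translation invariant, $\eta\sim\nu_{r_*}$, $m\geq0$ is integrable, and the law is invariant for the chain $(\eta(0),m)\mapsto(\eta(1),Q_0^*m)$.
  Our limit laws are admissible and satisfy $\EE e_0m_0=1$.
  We claim that at most one admissible law gives density $1$ to $m$ almost surely.

  Given two such laws, glue them along $\eta$ and take a Ces\`aro limit of the joint evolution.
  We obtain a stationary translation invariant triple $(\eta,m,\tilde m)$.
  For $v:=m-\tilde m$ we have
  \begin{equation*}
    |(Q_0\cdots Q_{t-1})^*v|\leq(Q_0\cdots Q_{t-1})^*|v|,
  \end{equation*}
  and equality holds almost surely because the means agree.
  So if $v_x>0>v_y$, the rows $x$ and $y$ of $Q_0\cdots Q_{t-1}$ have disjoint supports for all $t$.
  But by Lemma~\ref{le:con}, applied to $\eta+\delta_x$ and $\eta+\delta_y$, these supports intersect with positive probability.
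  Thus $v$ has constant sign and zero density, so $v=0$.
  This proves the claim.

  The density of $m$ is conserved, and by (a) conditioning on it preserves admissibility.
  So every admissible law is a mixture of laws obtained from a single one by multiplying $m$ by a constant.
  It follows that $\gamma:=\EE(e_0m_0(Pe)_0)/\EE(e_0m_0)\in[0,1]$ is the same for all our limit laws, and depends only on $r_*$.
  Now divide \eqref{eq:id3} by $\Delta\phi$.
  By \eqref{eq:id2} its last term tends to zero, and we obtain
  \begin{equation*}
    \lim_{r,r'\to r_*}\frac{\Delta\phi}{\Delta r}=\frac{\epsilon(r_*)}{r_*+\gamma}.
  \end{equation*}
  Both endpoints were free to vary, so $\phi'$ exists and is continuous.
\end{proof}

\section{Hydrodynamic behavior of the RBB process}
\label{sec:hyd}

Let $A:=\frac1{2d}\Delta$ on $\torus$.
Let $\cG$ be the inverse of $-A$ on mean zero functions, with $\cG1=0$.
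For a continuous $u_0>0$ we denote by $u_t=u(t,\cdot)$ the bounded weak solution of
\begin{equation}
  \label{eq:pde}
  \partial_tu=A\phi(u),\qquad u(0,\cdot)=u_0.
\end{equation}
By Theorem~\ref{teo:inv} this is a uniformly parabolic equation in divergence form, and we use the following classical facts \cite{LSU,Va}.
The solution exists, is unique, is continuous on $[0,+\infty)\times\torus$ and takes values in $[\min u_0,\max u_0]$.
It conserves mass and is monotone in $u_0$.
Equicontinuous initial data with values in a fixed compact subset of $(0,+\infty)$ give equicontinuous solutions.

We say that a sequence $\xi^n$ \emph{has profile} $v\in C(\torus)$ if
\begin{equation*}
  \dist(\xi^n,v):=\Big|\bar\xi^n-\int v\Big|+\max_x\big|n^{-2}G\xi^n(x)-\cG v(x/n)\big|\longrightarrow0.
\end{equation*}
This implies weak convergence, that is $L^{-1}\la\psi,\xi^n\ra\to\int\psi v$ for smooth $\psi$.

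Conversely, let $\zeta^n$ converge weakly to a continuous $v$.
If $\zeta^n$ is uniformly bounded, or if $0\leq\zeta^n\leq\xi^n$ for some $\xi^n$ having a profile, then $\zeta^n$ has profile $v$.
To see this write $G=G_<+G_>$, by splitting the integral which defines $G$ at $s=\delta n^2$.
The kernel $Ln^{-2}G_>$ converges uniformly to a smooth kernel, so $n^{-2}G_>\zeta^n$ converges uniformly.
Moreover $\limsup_nn^{-2}\|G_<\zeta^n\|_\infty\leq C\delta$.
This is clear in the first case, and in the second it follows from the same bound for $G_<\xi^n=G\xi^n-G_>\xi^n$.

\subsection{The law of large numbers}

The following maximum principle upgrades weak convergence to convergence in $\dist$.
It excludes the high piles of balls which could trap the second class ball.

\begin{lemma}
  \label{le:max}
  Let $\eta(0)$ and $\Phi$ be deterministic, with $|R\Phi|\leq C$.
  Let $t\leq n^{d+3}$ and $\hat t:=t+n^2$.
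  Then w.o.p.\ the following holds.
  If $\lambda\geq\max(G\eta(0)-\Phi)-\bar I(t)$ and the set $\Omega:=\{G\eta(t)-\Phi>\lambda\}$ has at most $L/2$ sites, then
  \begin{equation*}
    \max(G\eta(t)-\Phi)\leq\lambda+Cn\sqrt{\hat t}\,\Big((|\Omega|/L)^{1/(2d)}+n^{-1/3}\Big).
  \end{equation*}
\end{lemma}

\begin{proof}
  Put $v(s):=G\eta(0)+I(s)-\Phi$, so that $Rv(s)=\eta(s)-\bar\eta-M(s)-R\Phi$.
  For an integer $k\geq\max v(0)$ define
  \begin{equation*}
    f(s):=(v(s)-k)^+,\qquad\Omega_k:=\{v(t)>k\},\qquad\cD_*:=\max_{s\leq t}\cD(f(s)).
  \end{equation*}
  Only the first $t+1$ values of $k$ can give a non-empty $\Omega_k$.
  Assume $1\leq|\Omega_k|\leq L/2$.

  We have $f(0)=0$.
  The increment $f(s+1)-f(s)$ is $\cF_s$-measurable and takes values in $[0,1]$.
  It vanishes except at empty sites with $v(s)>k-1$, and there $Rf(s)\leq Rv(s)+1\leq C-M(s)$.
  Expanding $\cD(f(s+1))-\cD(f(s))$ and summing by parts in time, we obtain
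  \begin{equation}
    \label{eq:dg}
    \cD(f(s))\leq C\|f(s)\|_1-2\la M(s),f(s)\ra+2\sum_{s'<s}\la B(s'),f(s'+1)\ra.
  \end{equation}
  We bound the three terms.

  The Faber--Krahn inequality on the torus states that $\|f\|_2^2\leq C|\Omega_k|^{2/d}\cD(f)$ for $f$ supported in $\Omega_k$.
  Hence
  \begin{equation}
    \label{eq:fk}
    \|f(s)\|_1\leq C|\Omega_k|^{1/2+1/d}\cD_*^{1/2}.
  \end{equation}

  List the arrows actually used by each bin $y$ in order of use, and complete the list with fresh arrows.
  These lists are independent sequences of independent uniform neighbors.
  Let $\Theta_y$ be the largest deviation from $l/(2d)$ of the number of arrows in a given direction among the first $l$, over all directions and all $l\leq t$.
  The $\Theta_y$ are independent and $\EE\Theta_y^q\leq C_q\hat t^{q/2}$ for all $q$.
  So $\sum_y\Theta_y^{2d}\leq C\hat t^dL$ w.o.p.
  By the Schwarz and H\"older inequalities,
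  \begin{equation*}
    |\la M(s),f(s)\ra|\leq\sum_y\Theta_y\sum_{z\sim y}|f_z(s)-f_y(s)|
    \leq C\big(\hat tn|\Omega_k|^{1-1/d}\cD_*\big)^{1/2}.
  \end{equation*}

  Finally apply \eqref{eq:hoe} to $cf(s'+1)/\hat t$, with $c$ small, and use the maximal inequality for the resulting supermartingale.
  W.o.p.\ the last sum in \eqref{eq:dg} is at most $\cD_*/8+C\hat tn$, for all $s$ and $k$.

  Since $|\Omega_k|^{3/d}\leq\hat tn$, these bounds give $\cD_*\leq C\hat tn|\Omega_k|^{1-1/d}$.
  So by \eqref{eq:fk} the function $F(k):=\|(v(t)-k)^+\|_1$ satisfies
  \begin{equation*}
    F(k)\leq b\,|\Omega_k|^{1+1/(2d)},\qquad b:=C\sqrt{\hat tn}.
  \end{equation*}
  This extends to real $k$, because $F(k)\leq F(\lceil k\rceil)+|\Omega_k|$.
  Take $k_0:=\lambda+\bar I(t)+n^{2/3}\hat t^{1/2}$.
  Then $k_0\geq\max v(0)$, and $\Omega_{k_0}\subset\Omega$ by \eqref{eq:pot} and \eqref{eq:GM}.
  For almost every $k\geq k_0$ we have $F'(k)=-|\Omega_k|\leq-(F(k)/b)^{2d/(2d+1)}$.
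  So $F$ vanishes at $k_0+(2d+1)b|\Omega|^{1/(2d)}$.
  Using \eqref{eq:pot} and \eqref{eq:GM} once more, the result follows.
\end{proof}

\begin{teo}
  \label{teo:lln}
  Let $\eta(0)$ be deterministic with a continuous profile $u_0>0$, and let $T,\delta>0$.
  Then w.o.p.\ $\dist(\eta(tn^2),u_t)\leq\delta$ for all $t\leq T$.
  Furthermore, in probability,
  \begin{equation}
    \label{eq:idle}
    \sup_{t\leq T}\max_x\Big|n^{-2}I_x(tn^2)-\int_0^t\epsilon(u(s,x/n))\,ds\Big|\longrightarrow0.
  \end{equation}
\end{teo}

\begin{proof}
  \emph{Step 1: convergence of the means.}
  Put $r:=\int u_0$.
  Consider the joint law of a uniform rescaled time $t\leq T$, a uniform rescaled site $x$, and the configuration seen from there.
  Along a subsequence it converges to $T^{-1}dt\,dx\,\mu_{t,x}$.
  A shift by one time step or by one site does not change the limit, so $\mu_{t,x}\in\cI$ almost everywhere.
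  Put $\hat\epsilon_t(x):=\mu_{t,x}(\epsilon(\rho))$.

  By \eqref{eq:rbb} the measures $L^{-1}\sum_x\EE\eta_x(tn^2)\delta_{x/n}$ converge to weakly continuous measures $v_t$ of mass $r$, with
  \begin{equation}
    \label{eq:v}
    \cG v_t=\cG u_0+\int_0^t\Big(\hat\epsilon_s-\int\hat\epsilon_s\Big)ds.
  \end{equation}
  The solution $u$ satisfies the same equation with $\epsilon(u)$ in place of $\hat\epsilon$.
  By Fatou's lemma $v_t(dx)\geq\mu_{t,x}(\rho)dx$ for almost every $t$.

  In this step $\la\cdot,\cdot\ra$ is the pairing on $\torus$.
  Sum \eqref{eq:ene} over time, use \eqref{eq:id1}, and apply Fatou's lemma to the Fourier modes at time $T$.
  We get
  \begin{equation*}
    \la v_T,\cG v_T\ra\leq\la u_0,\cG u_0\ra+2\int_0^T\!\!\int\mu_{t,x}\big((\rho-r)\epsilon(\rho)\big)\,dx\,dt.
  \end{equation*}
  Since $u$ is continuous, \eqref{eq:v} also gives
  \begin{align*}
    \la v_T,\cG u_T\ra&=\la u_0,\cG u_0\ra+\int_0^T\big(\la v_t-r,\epsilon(u_t)\ra+\la u_t-r,\hat\epsilon_t\ra\big)dt,\\
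    \la u_T,\cG u_T\ra&=\la u_0,\cG u_0\ra+2\int_0^T\la u_t-r,\epsilon(u_t)\ra\,dt.
  \end{align*}
  Combining these three relations with the lower bound on $v_t$,
  \begin{equation*}
    0\leq\la v_T-u_T,\cG(v_T-u_T)\ra\leq2\int_0^T\!\!\int\mu_{t,x}\big((\rho-u)(\epsilon(\rho)-\epsilon(u))\big)\,dx\,dt.
  \end{equation*}
  As $\epsilon$ is strictly decreasing, $\mu_{t,x}=\nu_{u(t,x)}$ almost everywhere.
  So $\hat\epsilon=\epsilon(u)$ and $v_t=u_t\,dx$.

  By Lemma~\ref{le:var}(c), for fixed $t$, smooth $\psi$ and $\delta>0$, the variable $L^{-1}\la\psi,\eta(tn^2)\ra$ is w.o.p.\ within $\delta$ of $\int\psi u_t$.
  Also $n^{-2}\bar I(tn^2)\to\int_0^t\!\int\epsilon(u)$ in probability.

  \emph{Step 2: uniform convergence.}
  Fix $t$.
  Let $\Phi$ be $G$ applied to the lattice function $u_t$, and put $F:=n^{-2}(G\eta(tn^2)-\Phi)$.
  Use the splitting $G=G_<+G_>$, the bound $G_<\eta\geq-\delta n^2\bar\eta$, and Step 1 for finitely many test functions.
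  We see that for every $\kappa\in(0,1/2)$, w.o.p.\ $F\geq-\kappa^2$ everywhere.
  As $\bar F=0$, we then have $F\leq\kappa$ outside a set of at most $\kappa L$ sites.

  Outside this set \eqref{eq:pot}, \eqref{eq:GM} and $I\geq0$ give $G\eta(0)-\Phi-\bar I(tn^2)\leq(\kappa+o(1))n^2$.
  The function $n^{-2}(G\eta(0)-\Phi)$ converges uniformly to a Lipschitz function.
  So the same quantity is at most $\lambda:=C\kappa^{1/d}n^2$ everywhere.
  Lemma~\ref{le:max} yields $\max F\leq C\kappa^{1/(2d)}+o(1)$ w.o.p.

  This proves the first statement at a fixed time.
  It extends to all $t\leq T$ because, by \eqref{eq:pot}, $G\eta-GM$ is $1$-Lipschitz in time.
  Then \eqref{eq:idle} follows from \eqref{eq:pot} and the convergence of $\bar I$.
\end{proof}

\subsection{The scaling limit of the second class ball}

Put $a(t,x):=\phi'(u(t,x))$.
This function is continuous and lies between two positive constants.
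So the martingale problem for $a(t,\cdot)A$ is well posed, and its solution depends continuously on the starting point, on the starting time and on the coefficient \cite[Theorems 7.2.1 and 11.1.4]{SV}.

\begin{teo}
  \label{teo:inp}
  Let $\xi^n$ have a continuous profile $u_0>0$ and let $z_n/n\to x$.
  Then the second class ball $X(tn^2)/n$, started from $z_n$, converges in law to the diffusion with generator $a(t,\cdot)A$ started from $x$.
\end{teo}

\begin{proof}
  Fix $T$ and put $q(y):=\sum_i(1-\cos2\pi y_i)$.
  Choose a continuous, concave, increasing $\omega$ with $\omega(0)=0$ and
  \begin{equation*}
    |a(s,y)-a(s',y')|\leq\omega(|s-s'|+q(y-y')),\qquad s,s'\leq T+1.
  \end{equation*}
  The main point is to show that for $t\leq1$
  \begin{equation}
    \label{eq:sp}
    \limsup_n\big|n^{-2}g_{tn^2}(\xi^n,z_n)-ta(0,x)\big|\leq t\,\omega(Ct).
  \end{equation}

  \emph{Step 1: an averaged version.}
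  Write $g:=g_{tn^2}(\xi^n,\cdot)$, fix $\kappa\in(0,1)$ and let $v:=e^{\kappa A}(x,\cdot)$ be the heat kernel.
  For small $\theta>0$ choose configurations $\zeta^+\leq C$ and $\zeta^-\leq\xi^n$ converging weakly to $\theta v$.
  This is done by selecting the right number of balls in each cube of a fine partition.
  Both sequences have profile $\theta v$.
  Adding balls one at a time and using Lemma~\ref{le:sc}(a), we get
  \begin{equation}
    \label{eq:sand}
    \Psi_{tn^2}(\xi^n+\zeta^+)-\Psi_{tn^2}(\xi^n)\leq\la\zeta^+,g\ra,\qquad
    \la\zeta^-,g\ra\leq\Psi_{tn^2}(\xi^n)-\Psi_{tn^2}(\xi^n-\zeta^-).
  \end{equation}

  Since $Rg\leq1$ and $Rg$ has mean zero, $\|Rg\|_1\leq2L$.
  Moreover $\la\zeta,g\ra=\la G\zeta,Rg\ra+L\bar\zeta\bar g$.
  So, up to $o(n^2L)$, this pairing depends only on the profile of $\zeta$.
  We may therefore replace $\zeta^\pm$ in the two pairings by $\theta Le^{-\kappa n^2R}(z_n,\cdot)$.

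  By \eqref{eq:idle}, $\Psi_{tn^2}(\xi^n)/(n^2L)\to\int_0^t\!\int\phi(u)$, and similarly for $\xi^n\pm\zeta^\pm$.
  Let $u^\vartheta$ solve \eqref{eq:pde} with initial datum $u_0+\vartheta v$.
  By \eqref{eq:sand}, the limit points of $n^{-2}e^{-\kappa n^2R}g(z_n)$ lie between the values at $\vartheta=\theta$ and $\vartheta=-\theta$ of
  \begin{equation*}
    \int_0^t\!\!\int\frac{\phi(u^\vartheta)-\phi(u)}\vartheta=\int_0^t\!\!\int a^\vartheta m^\vartheta.
  \end{equation*}
  Here $m^\vartheta:=(u^\vartheta-u)/\vartheta$, and $a^\vartheta$ is the mean of $\phi'$ between $u$ and $u^\vartheta$.

  Each $m^\vartheta_s$ is a probability density.
  By equicontinuity $u^\vartheta\to u$ uniformly as $\vartheta\to0$, so $a^\vartheta\to a$ uniformly.
  Testing $\partial_sm^\vartheta=A(a^\vartheta m^\vartheta)$ against $q(\cdot-x)$ gives $\int q(\cdot-x)m^\vartheta_s\leq C(s+\kappa)$.
  By Jensen's inequality we conclude that
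  \begin{equation}
    \label{eq:av}
    \limsup_n\big|n^{-2}e^{-\kappa n^2R}g(z_n)-ta(0,x)\big|\leq t\,\omega(C(t+\kappa)).
  \end{equation}

  \emph{Step 2: proof of \eqref{eq:sp}.}
  From $Rg\leq1$ we get $g\leq\kappa n^2+e^{-\kappa n^2R}g$.
  Letting $\kappa\to0$ in \eqref{eq:av} gives the upper bound.

  For the lower bound fix $\delta\in(0,t)$, and let $K$ be an independent Poisson variable of mean $\kappa n^2$.
  Restart the recursion \eqref{eq:J} at time $\delta n^2$ from the value $K$.
  On the event $J(\delta n^2)\geq K$ this can only decrease $J(tn^2)$.
  Hence
  \begin{equation*}
    g(z_n)\geq\EE\Big[e^{-\kappa n^2R}g_{(t-\delta)n^2}(\xi(\delta n^2),\cdot)(z_n)\Big]-tn^2\PP(J(\delta n^2)<K).
  \end{equation*}
  By Theorem~\ref{teo:lln}, estimate \eqref{eq:av} applies to the first term, with profile $u_\delta$.
  So it is enough to show that the last probability vanishes as $n\to+\infty$ and then $\kappa\to0$.
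  After that we let $\delta\to0$.

  Let $\tau$ be the minimum of $\delta n^2$ and the first time at which $J\geq2\kappa n^2$.
  The mean distance between $X(\tau)$ and $z_n$ is at most $C\sqrt\kappa\,n+1$, and $\cG u_0$ is Lipschitz.
  So by Lemma~\ref{le:sc}(c), \eqref{eq:pot} and \eqref{eq:GM},
  \begin{equation*}
    \EE I_{X(\tau)}(\tau)\leq\EE\big[G\xi^n(z_n)-G\xi^n(X(\tau))\big]+C\kappa n^2+o(n^2)\leq(C\sqrt\kappa+o(1))n^2.
  \end{equation*}
  By \eqref{eq:idle}, $\min_yI_y(\delta n^2)\geq c\delta n^2$ with probability tending to one.
  Therefore $\PP(J(\delta n^2)<2\kappa n^2)\leq C\sqrt\kappa/\delta+o(1)$, and \eqref{eq:sp} follows.

  \emph{Step 3: conclusion.}
  Recall that $X=S(J)$ and that $J$ is $1$-Lipschitz.
  So the pairs $(X(tn^2)/n,J(tn^2)/n^2)$ are tight, with continuous limits.
  By compactness \eqref{eq:sp} is uniform in the starting site.
  It also holds, with the same $\omega$ and with $a(s,x)$ in place of $a(0,x)$, for each profile $u_s$ with $s\leq T$.

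  Cut $[0,T]$ into intervals of length $t$.
  By the Markov property and Theorem~\ref{teo:lln}, the conditional mean of the increment of $J/n^2$ over $[kt,(k+1)t]$ is $ta(kt,X(ktn^2)/n)$, up to an error $t\omega(Ct)+o(1)$ in mean.
  The centered increments are orthogonal and bounded by $t$, so their sums have variance at most $Tt$.
  Letting $t\to0$, every limit point $(\tilde X,\tilde J)$ satisfies $d\tilde J_s=a(s,\tilde X_s)ds$.

  Finally, for smooth $\psi$,
  \begin{equation*}
    \psi(X(s))+\sum_{s'<s}R\psi(X(s'))\big(J(s'+1)-J(s')\big)
  \end{equation*}
  is a martingale, and $n^2R\psi\to-A\psi$.
  So $\tilde X$ solves the martingale problem for $aA$.
\end{proof}

For $t\geq0$ and smooth $\psi$, let $H^{t,\psi}(s,x)$ be the mean of $\psi$ at time $t$ for the limiting diffusion started from $x$ at time $s\leq t$.
It is a continuous function.
Theorem~\ref{teo:inp} holds along arbitrary sequences.
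Arguing by contradiction, for every $\sigma>0$ there is therefore $\delta>0$ such that, for large $n$,
\begin{equation}
  \label{eq:uni}
  \max_z\big|h_{tn^2-s}(\xi,z)-H^{t,\psi}(s/n^2,z/n)\big|\leq\sigma
  \quad\text{if }s\leq tn^2\text{ and }\dist(\xi,u_{s/n^2})\leq\delta.
\end{equation}

\section{Gaussian fluctuations for the RBB process}
\label{sec:flu}

We can now prove the main results.
For smooth $\psi$ on $\torus$ the \emph{density fluctuation field} is
\begin{equation*}
  Y^n_t(\psi):=\frac1{\sqrt L}\sum_x\psi(x/n)\big(\eta_x(tn^2)-\EE\eta_x(tn^2)\big).
\end{equation*}

\subsection{Fluctuations out of equilibrium}

\begin{teo}
  \label{teo:mai}
  Let $d\geq1$ and let $\eta(0)$ be deterministic with a continuous profile $u_0>0$.
  This holds in particular if $\eta(0)$ is uniformly bounded and converges weakly to $u_0$.
  Then the finite dimensional distributions and the covariances of $Y^n$ converge to those of the centered Gaussian field $Y$ with
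  \begin{equation}
    \label{eq:cov}
    \Cov\big(Y_t(\psi),Y_{t'}(\psi')\big)=\frac1d\int_0^{t\wedge t'}\!\!\int_{\torus}\phi(u)\,\nabla H^{t,\psi}\cdot\nabla H^{t',\psi'}\,dx\,ds.
  \end{equation}
\end{teo}

The function $H=H^{t,\psi}$ solves the backward equation $\partial_sH+\phi'(u)AH=0$ with $H(t,\cdot)=\psi$.
So \eqref{eq:cov} is the covariance of the solution of \eqref{eq:spde}.

\begin{proof}
  Fix $t$ and $\psi$.
  Approximate $a$ uniformly by smooth coefficients $a^\sigma$, and let $H^\sigma$ be the smooth solution of the corresponding backward equation.
  We can arrange that $\|H^\sigma-H\|_\infty\leq\sigma$.
  We have
  \begin{equation*}
    \frac{d}{ds}\int|\nabla H^\sigma|^2=\frac1d\int a^\sigma(\Delta H^\sigma)^2.
  \end{equation*}
  So $\Delta H^\sigma$ and $\partial_sH^\sigma$ are bounded in $L^2([0,t]\times\torus)$, uniformly in $\sigma$.
  Integrating by parts, $\nabla H^\sigma\to\nabla H$ in $L^2$ as $\sigma\to0$.

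  Use the notation of Lemma~\ref{le:var}, with final time $tn^2$.
  Put $H_s(x):=H^\sigma(s/n^2,x/n)$ and
  \begin{equation*}
    \tilde Z_i(s):=Z_i(s)-H_s(x_i(s)),\qquad
    Y^{n,\sigma}_t(\psi):=\frac1{\sqrt L}\sum_{s<tn^2}\la H_{s+1},B(s)\ra.
  \end{equation*}
  The variable $\sqrt L(Y^n_t(\psi)-Y^{n,\sigma}_t(\psi))$ is the sum of the conditionally centered increments of $f_s(\eta(s))-\la H_s,\eta(s)\ra$.
  By Lemma~\ref{le:var}(b) and \eqref{eq:qv},
  \begin{equation*}
    \EE\big(Y^n_t(\psi)-Y^{n,\sigma}_t(\psi)\big)^2\leq\frac1L\sum_i\EE\tilde Z_i(tn^2)^2+\frac2L\sum_{s,i}\EE|\tilde Z_i(s)||D_s\tilde Z_i|.
  \end{equation*}
  The first term tends to zero, as $H^\sigma(t,\cdot)=\psi$.

  By \eqref{eq:G}, removing a ball changes $\dist$ by $O(1/n)$.
  So Theorem~\ref{teo:lln} and \eqref{eq:uni} show that w.o.p.\ $|\tilde Z_i(s)|\leq2\sigma$ for all $i$ and $s$.
  The $\tilde Z_i$ are bounded, so the exceptional event gives a negligible contribution.
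  By Lemma~\ref{le:var}(a) and Theorem~\ref{teo:lln},
  \begin{align*}
    \frac1L\sum_{s,i}\EE|D_s\tilde Z_i|
    &\leq C+\frac1L\sum_s\Big(\la\EE\eta(s),|H_{s+1}-H_s|\ra+\|RH_{s+1}\|_1\Big)\\
    &\longrightarrow C+\int_0^t\!\!\int\big(u|\partial_sH^\sigma|+|AH^\sigma|\big).
  \end{align*}
  The limit is bounded uniformly in $\sigma$.
  We have thus obtained the linearization
  \begin{equation}
    \label{eq:lin}
    \limsup_n\EE\big(Y^n_t(\psi)-Y^{n,\sigma}_t(\psi)\big)^2\leq C\sigma.
  \end{equation}

  Now $Y^{n,\sigma}_t(\psi)$ is a sum of martingale differences, one for each arrow, which tend to zero uniformly.
  For smooth $F$ and $F'$,
  \begin{equation*}
    \Cov\big(\la F,B(s)\ra,\la F',B(s)\ra\,\big|\,\cF_s\big)=\frac1{dn^2}\sum_yw_y(s)(\nabla F\cdot\nabla F')(y/n)+O(Ln^{-3}).
  \end{equation*}
  So the predictable covariations are bounded.
  By \eqref{eq:idle} they converge in probability to the right hand side of \eqref{eq:cov}, with $H^\sigma$ in place of $H$.
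  The martingale central limit theorem \cite[Corollary 3.1]{HH} applies to any finite linear combination of the variables $Y^{n,\sigma}_t(\psi)$.
  Letting $\sigma\to0$ and using \eqref{eq:lin}, the result follows.
\end{proof}

\subsection{Fluctuations of the invariant measure}

\begin{teo}
  \label{teo:st}
  Let $d\geq1$, $N/L\to r\in(0,+\infty)$ and $\eta(0)\sim\pi_n^N$.
  Then the finite dimensional distributions and the covariances of $Y^n$ converge to those of a centered Gaussian field $Y$.
  It vanishes on constants and, for $\psi,\psi'$ of mean zero,
  \begin{equation*}
    \Cov\big(Y_t(\psi),Y_{t'}(\psi')\big)=\frac{\phi(r)}{\phi'(r)}\int_{\torus}\psi\,e^{|t-t'|\phi'(r)A}\psi'.
  \end{equation*}
  In particular, under $\pi_n^N$ and for every smooth $\psi$,
  \begin{equation*}
    \frac1{\sqrt L}\sum_x\psi(x/n)\Big(\eta_x-\frac NL\Big)\Rightarrow
    \mathcal N\Big(0,\ \frac{\phi(r)}{\phi'(r)}\int\Big(\psi-\int\psi\Big)^2\Big).
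  \end{equation*}
\end{teo}

To deduce this from Theorem~\ref{teo:mai} we must show that the remote past is negligible on the scale $\sqrt L$.
This requires two lemmas.
Put $W(\eta):=\max G\eta$.

\begin{lemma}
  \label{le:ent}
  For any initial configuration and $n^2\leq t\leq n^{d+3}$, w.o.p.\ $\bar I(t)\geq ct$.
  Furthermore there are integers $b_0,k_0$ with $ck_0\geq2$ such that:
  \begin{enumerate}
  \item[(a)] if $W(\eta(0))\leq2b_0n^2$, then w.o.p.\ $W(\eta(k_0b_0n^2))\leq b_0n^2$;
  \item[(b)] w.o.p.\ $W(\eta(t))\leq b_0n^2$, uniformly in $\eta(0)$ and in $t\geq n^{d+2}$. In particular this bound holds w.o.p.\ under $\pi_n^N$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Fix an integer $k\geq2N/L$.
  At any time at least half of the bins hold at most $k$ balls.
  Such a bin is empty $k$ steps later if in the meantime no arrow points to it, and this has probability at least $4^{-k}$.
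  The bounded differences inequality gives $\bar e(s)\geq c$ w.o.p.\ for each $s\geq k$.
  The first claim follows.

  By \eqref{eq:G} we have $G\eta\geq-C_1n^2$.
  As $G\eta$ has mean zero, it exceeds $C_1n^2$ on at most $L/2$ sites.
  Suppose $W(\eta(0))\leq2bn^2$, with $1\leq b\leq n^d$.
  Apply Lemma~\ref{le:max} with $\Phi=0$, $t=k_0bn^2$ and $\lambda=C_1n^2$.
  W.o.p.
  \begin{equation*}
    W(\eta(t))\leq C_1n^2+Cn^2\sqrt{k_0b+1}\leq bn^2,
  \end{equation*}
  provided $b\geq b_0$ with $b_0$ large.
  This proves (a).

  By \eqref{eq:G} we always have $W\leq Cn^{d+1}$.
  So $O(\log n)$ halvings, of total duration $O(n^{d+1})$, bring $W$ below $b_0n^2$.
  Scheduling them to end at time $t$ gives (b).
\end{proof}

Let $\Gamma:=\{\xi:W(\xi)\leq2b_0n^2\}$.
The next lemma says that the second class ball forgets its starting point on the diffusive time scale.

\begin{lemma}
  \label{le:mix}
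  Assume $N/L\to r>0$ and let $\psi$ be bounded.
  Uniformly in the configurations $\xi\in\Gamma$ with $N$ balls and in $z,z',t$, for every $p$,
  \begin{equation*}
    |h_t(\xi,z)-h_t(\xi,z')|\leq Ce^{-ct/n^2}+O(n^{-p}).
  \end{equation*}
  For $t\geq2n^{d+2}$ the left hand side is $O(n^{-p})$ also without the assumption $\xi\in\Gamma$.
\end{lemma}

\begin{proof}
  We will find a multiple $K$ of $k_0b_0$ such that, for large $n$, all $\xi\in\Gamma$ and all $z,z'$,
  \begin{equation}
    \label{eq:doe}
    \EE\big\|(\delta_z-\delta_{z'})Q_0\cdots Q_{Kn^2-1}\big\|_1\leq2-c.
  \end{equation}
  This is enough.
  Indeed a signed measure of mass zero and norm $2$ is a convex combination of differences $\delta_y-\delta_{y'}$.
  So the expected norm contracts by a factor $1-c/2$ over every block of $Kn^2$ steps which starts in $\Gamma$, and the norm never increases.
  Both statements then follow from Lemma~\ref{le:ent}.

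  We split the block into two stages, of lengths $T_1=K_1n^2$ and $T_2=K_2n^2$, where $K_1$ and $K_2$ are multiples of $k_0b_0$.

  \emph{First stage.}
  Apply Lemma~\ref{le:sc}(c) at the minimum $\tau$ of $T_1$ and the first time at which $J=n^2$.
  It gives $\EE\bar I(\tau)\leq Cn^2$.
  By Lemma~\ref{le:ent} we can fix $K_1$ so that $\PP(J(T_1)<n^2)\leq1/8$.
  Then with probability at least $1/3$ the trajectory $\xi(\cdot)$ up to time $T_1$ has two properties.
  First, $\xi(T_1)\in\Gamma$.
  Second, given the trajectory, the event $\{J(T_1)\geq n^2\}$ has probability at least $1/2$ both from $z$ and from $z'$.

  Fix such a trajectory, and let $m_0,m_0'$ be the two laws of $X(T_1)$ conditioned on this event.
  For each $y$ the sequence $G(S(l),y)+(Cn^2+T_1-l)/L$, $l\leq T_1$, is a non-negative supermartingale.
  Moreover $J(T_1)$ is a stopping time for $S$.
  Optional stopping between $n^2$ and $J(T_1)\vee n^2$, together with \eqref{eq:G}, gives
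  \begin{equation}
    \label{eq:m0}
    \|Gm_0\|_\infty+\|Gm_0'\|_\infty\leq Cn^2/L.
  \end{equation}

  \emph{Second stage.}
  Count time from $T_1$.
  The two laws evolve by $m_{s+1}=m_s-Rp_s$, where $p_s:=e(s)m_s$, and similarly for $m_s'$.
  For any real $m$ and $p=em$,
  \begin{equation*}
    \la m-Rp,G(m-Rp)\ra-\la m,Gm\ra=-\la p,(\Id+P)p\ra+2L\bar m\bar p.
  \end{equation*}
  Apply this to $m_s$, to $m_s'$ and to their difference.
  With $v_s:=p_s-p_s'$, \eqref{eq:m0} gives
  \begin{equation*}
    \sum_{s<T_2}\big(\|p_s\|_2^2+\|p_s'\|_2^2\big)\leq\frac{CT_2}L,\qquad
    \sum_{s<T_2}\la v_s,(\Id+P)v_s\ra\leq\frac{Cn^2}L.
  \end{equation*}

  Observe that $\la v,(\Id+P)v\ra=\frac12\sum_{x,y}P(x,y)(v_x+v_y)^2$, and that $v_s$ vanishes on the non-empty bins.
  So the sum of $v_s^2$ over the sites within distance $\ell$ of a ball is at most $C_\ell\la v_s,(\Id+P)v_s\ra$.
  Let $\beta$ be the fraction of the pairs $(s,y)$, $s<T_2$, with no ball within distance $\ell$ of $y$ at time $s$.
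  By the Schwarz inequality,
  \begin{equation}
    \label{eq:dif}
    \frac1{T_2}\sum_{s<T_2}\|v_s\|_1\leq\frac{C_\ell}{\sqrt{K_2}}+C\sqrt\beta.
  \end{equation}
  On the other hand $\EE\sum_s\|p_s\|_1$ is the expected number of moves of a ball started from $m_0$.
  By Lemmas~\ref{le:sc}(c) and~\ref{le:ent} it is at least $c_1T_2$ for all large $K_2$, with $c_1>0$ independent of $K_2$.

  We have $\la\xi,G\xi\ra\leq NW(\xi)$.
  So by Lemma~\ref{le:ent}(a), Theorem~\ref{teo:inv}(c) applies to any sequence of initial states in $\Gamma$, whenever $K_2=K_2(n)\leq n$ tends to infinity.
  A diagonal argument gives
  \begin{equation*}
    \limsup_{K_2\to+\infty}\ \limsup_n\ \sup_{\xi(T_1)\in\Gamma}\EE\beta\leq\nu_r(\text{no ball within distance $\ell$ of $0$}).
  \end{equation*}
  The right hand side vanishes as $\ell\to+\infty$, because $r>0$.
  So we can choose $\ell$, and then $K_2$, such that the mean of the left hand side of \eqref{eq:dif} is at most $c_1/2$.

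  The overlap $\|m_s\wedge m_s'\|_1$ is non-decreasing in $s$ and is at least $\|p_s\|_1-\|v_s\|_1$.
  Its mean at time $T_2$ is therefore at least $c_1/2$.
  The unconditioned laws dominate $m_s/2$ and $m_s'/2$, and \eqref{eq:doe} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:st}]
  \emph{Step 1: under $\pi_n^N$, $\dist(\eta,r)\to0$ in probability.}
  The local limit $\nu_r$ has mean $r=\lim N/L$, so $\eta_0$ is uniformly integrable.
  As $\nu_r$ has density $r$, the averages of $\eta$ over large fixed boxes are close to $r$ in mean.
  Thus $\eta$ converges weakly to $r$, in probability.

  As in Step 2 of Theorem~\ref{teo:lln}, with probability tending to one $G\eta\geq-\kappa^2n^2$ everywhere, and $G\eta\leq\kappa n^2$ outside a set of at most $\kappa L$ sites.
  By Lemma~\ref{le:ent} we can apply Lemma~\ref{le:max} to the stationary process, with $\Phi=0$, $t=k_0b_0n^2$ and $\lambda=\kappa n^2$.
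  It gives $W(\eta(t))\leq(C\kappa^{1/(2d)}+o(1))n^2$ with probability tending to one.
  As $\kappa$ is arbitrary, the claim follows.

  \emph{Step 2: the remote past.}
  Let $\int\psi=0$.
  We claim that for every integer $K$
  \begin{equation}
    \label{eq:far}
    \limsup_n\frac1L\Var\Big(\EE\big(\la\psi,\eta(Kn^2)\ra\,\big|\,\eta(0)\big)\Big)\leq Ce^{-cK}.
  \end{equation}
  Use the notation of Lemma~\ref{le:var}, with $t:=2n^{d+2}$, and put $s_1:=t-Kn^2$.
  By stationarity the variance in \eqref{eq:far} is that of $f_{s_1}(\eta(s_1))$.
  By Lemma~\ref{le:var}(b) it is at most
  \begin{equation}
    \label{eq:three}
    \Var f_0(\eta(0))+2N\sum_{s<s_1}\EE V_sZ_N+2\sum_{i<N}\sum_{s<s_1}\EE V_s(Z_i-Z_N).
  \end{equation}

  Two configurations with $N$ balls differ by at most $N$ displacements of a single ball.
  By Lemma~\ref{le:mix} each displacement changes $f_0$ by $O(n^{-p})$.
  So the first term tends to zero.

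  Since $Z_N$ is a martingale, the second term is at most $2N\EE Z_N(s_1)^2$.
  By Step 1 and \eqref{eq:uni} with $u\equiv r$,
  \begin{equation*}
    \limsup_n\EE Z_N(s_1)^2\leq\|e^{K\phi'(r)A}\psi\|_\infty^2\leq Ce^{-cK}.
  \end{equation*}

  For the third term put $\xi:=\eta(s)-\delta_{x_i(s)}-\delta_{x_N(s)}$.
  Then
  \begin{equation*}
    Z_i(s)-Z_N(s)=h_{t-s}(\xi,x_i(s))-h_{t-s}(\xi,x_N(s)).
  \end{equation*}
  By Lemma~\ref{le:ent}(b) and \eqref{eq:G}, w.o.p.\ $\xi\in\Gamma$ for all $i$ and $s$.
  So Lemma~\ref{le:mix} bounds this difference by $Ce^{-ck}+O(n^{-p})$ when $kn^2\leq t-s\leq(k+1)n^2$.
  By Lemma~\ref{le:var}(a), the sum of $\EE|D_s(Z_i-Z_N)|$ over these $s$ and over all $i$ is at most $C(k+1)L$.
  Hence by \eqref{eq:qv} the third term of \eqref{eq:three} is at most
  \begin{equation*}
    CNe^{-2cK}+CL\sum_{k\geq K}(k+1)e^{-ck}+o(1).
  \end{equation*}
  This proves \eqref{eq:far}.

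  \emph{Step 3: conclusion.}
  Extend the stationary process to negative times.
  For $t\geq0$ write $Y^n_t(\psi)$ as its conditional mean given $\eta(-Kn^2)$, plus a conditionally centered part.
  By \eqref{eq:far} and the Markov property, the conditional mean has second moment at most $Ce^{-cK}+o(1)$.

  By Step 1 we can apply Theorem~\ref{teo:mai} to the centered part, conditionally on $\eta(-Kn^2)$ and with $u\equiv r$.
  By Lemma~\ref{le:var}(c) the conditional variances are bounded, so the unconditional covariances converge too.
  Here $H^{t,\psi}(s,\cdot)=e^{(t-s)\phi'(r)A}\psi$, and the limiting covariance is
  \begin{equation*}
    \frac{\phi(r)}d\int_{-K}^{t\wedge t'}\!\!\int\nabla H^{t,\psi}\cdot\nabla H^{t',\psi'}
    =\frac{\phi(r)}{\phi'(r)}\Big[\int H^{t,\psi}(s,\cdot)H^{t',\psi'}(s,\cdot)\Big]_{s=-K}^{s=t\wedge t'}.
  \end{equation*}
  Letting $K\to+\infty$ completes the proof.
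\end{proof}

\begin{re}
  We have no formula for $\phi$.
  If neighboring bins were independent, \eqref{eq:id1} would give $\phi(r)=1+r-\sqrt{1+r^2}$, which is the value found in \cite{CP} for the complete graph.
  On the lattice Theorem~\ref{teo:inv} gives, in every dimension,
  \begin{equation*}
    r(2r-1)\leq\chi(r)=\frac{\phi(r)}{\phi'(r)}\leq2r(r+1).
  \end{equation*}
  With sequential updating the variance of the white noise is $r(r+1)$.
  So parallel updating is visible on the macroscopic scale: it increases the static fluctuations for every $r>2$, and it doubles their variance as $r\to+\infty$.

  Two questions are not treated here.
  We do not prove tightness of $Y^n$ in a space of paths.
  Also, in Theorem~\ref{teo:mai} the field is centered at its mean, and we do not estimate the difference between this mean and $u$ on the scale of the fluctuations.
  In Theorem~\ref{teo:st}, and for a constant initial configuration, the mean is exactly $N/L$.
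\end{re}

\end{document}
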